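\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{paralist}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\MC}[1]{\mathcal{#1}}

\title{A Short Analysis of Online Power Management\\
for Jobs That Fit on One Processor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study online power management for preemptive jobs with hard deadlines, on
processors that pay a fixed energy to wake up and draw no more power in standby
than when busy. Chen, Kao, Lee, Rutter, and Wagner proved that, if the jobs fit
on one processor, then a $4$-competitive schedule can be computed online on two
processors without migration. We give a short proof of this theorem. Our
algorithm wakes up both processors at the last possible moment and sets a single
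timer, and its analysis compares the two schedules one phase at a time. Next, we
give an equally direct proof for the original algorithm, against the same
uni-processor optimum as in the original analysis. Finally, under the same
assumptions on the input, we refine our algorithm to recover the factor $3$ of
Liang, Iwama, and Liao.
\end{abstract}

\section{Introduction}

An idle processor wastes energy, and the \emph{power-down mechanism} avoids this
waste by turning the processor off at the price of a later wake-up. When the
jobs have deadlines, a scheduler can also delay them so that many jobs share one
wake-up. For an online scheduler this is risky, because the delayed jobs may
collide with jobs that are yet to arrive.

If no job can be delayed, deciding when to power down is the ski-rental
problem~\cite{KMMO}. For jobs with deadlines on one processor, Irani et
al.~\cite{ISG} gave an offline $2$-approximation and introduced procrastination
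as an online strategy for processors of variable speed. Baptiste et
al.~\cite{BCD} solved the offline fixed-speed problem in polynomial time.

Chen et al.~\cite{CKLRW} studied the online fixed-speed problem for job sets
that fit on one processor. Their main theorem gives a $4$-competitive algorithm
on two processors. Its proof takes six lemmas and classifies the ways in which
the awake intervals of the algorithm can overlap the sleep intervals of the
optimum. They also proved a factor of $3.59$ for unit jobs and a lower bound of
$2.06$. Liang et al.~\cite{LIL} improved the general bounds to $3$ and $2.1$.
They replaced the classification by an induction over phases, which tracks the
state of the optimum and the work that only one of the two schedules performs in
each phase. Recently, Bidlingmaier~\cite{Bid} related the problem with
unrestricted job sets and migration to online machine minimization.

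\paragraph{Our Focus and Contribution.}
This paper simplifies the proofs of the known upper bounds for job sets that fit
on one processor. The factors themselves are not new, and the only outside
result we use is the classical test for earliest-deadline-first scheduling.

First, we obtain the factor $4$ with an algorithm that has no anchors, no
urgency flag, and no test for overload while it is awake. All of its phases have
the same form. The proof, in \S~\ref{sec-analysis}, needs neither a
classification of overlaps nor an induction, and it allows the offline schedule
to use any number of processors.

Second, since Theorem~12 of~\cite{CKLRW} is stated for a particular algorithm,
we prove the factor $4$ for that algorithm too (\S~\ref{sec-anchor}, where two
misprinted inequalities in its rules are corrected). Here, as in~\cite{CKLRW},
the offline schedule uses one processor. Third, we show in \S~\ref{sec-three}
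that the method of our first proof also gives the factor $3$, which in
particular is below $3.59$ for unit jobs. The first proof depends on neither of
these additions.

Several ingredients come from earlier work. Procrastination is due to Irani et
al.~\cite{ISG}. Splitting the jobs between two processors by arrival time,
anchors, and the test for overload are due to Chen et al.~\cite{CKLRW}. From
Liang et al.~\cite{LIL} we take the use of common phases for both schedules, the
standby of twice the break-even time, and, for the factor $3$, the idea of
waking up half a break-even time early. Bounding the optimum by the intervals in
which it must be on at least once also underlies the skeletons of Antoniadis et
al.~\cite{AKK}. What we add is the rule that \emph{the timer starts at the
deadline that forced the wake-up}, together with the direct accounting that this
rule permits.

\section{Notations and Problem Definition}

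We use the model of~\cite{CKLRW}.

\paragraph{The Jobs.}
The input is a finite set $\MC{J}$ of jobs. Job $j$ has an arrival time
$a_j\ge 0$, a deadline $d_j>a_j$, and an execution time $c_j>0$, all revealed at
time $a_j$. We say that $j$ is \emph{due by} $d$ if $d_j\le d$. The
\emph{workload} of a set of jobs is the sum of their execution times, and $C$
denotes the workload of $\MC{J}$.

\paragraph{Energy Consumption.}
A processor is \emph{busy}, in \emph{standby}, or \emph{off}, and draws power
$\psi_b$, $\psi_\sigma$, or $0$, respectively, where $0<\psi_\sigma\le\psi_b$.
Processors are initially off, and each turn-on costs $E_w>0$. We choose the
units of time and energy so that $E_w=\psi_\sigma=1$. The \emph{break-even time}
$E_w/\psi_\sigma$ is then $1$, and $\psi_b\ge1$.

\paragraph{Job Scheduling.}
A schedule is \emph{feasible} if each job $j$ is executed for $c_j$ units of
time within $[a_j,d_j]$, all on one processor. Preemption is allowed. The
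\emph{overhead} $H$ of a schedule is its number of turn-ons plus its total
standby time. Its energy consumption is thus $\MC{E}=H+\psi_bC$.

\begin{definition}
An online algorithm is \emph{$\rho$-competitive} on a class of job sets if, for
each set in the class, its schedule is feasible and consumes at most
$\rho\cdot\MC{E}(\MC{O})$, where $\MC{O}$ is an optimal offline schedule.
\end{definition}

Let $N$ be the number of turn-ons of $\MC{O}$, which is also its number of
turn-offs, and let $T$ be the total time for which its processors are on. Then
$C\le T$ and $\MC{E}(\MC{O})=N+T+(\psi_b-1)C$. Hence, for $\rho\ge1$ and any
schedule with overhead $H$,
\begin{equation}\label{eq-goal}
H\le\rho N+(\rho-1)T
\quad\Longrightarrow\quad
H+\psi_bC\le\rho(N+T)+(\psi_b-1)C\le\rho\cdot\MC{E}(\MC{O}).
\end{equation}

\paragraph{The Schedulability of the Jobs.}
Under the \emph{earliest-deadline-first} (EDF) principle, a processor executes
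an available unfinished job of smallest deadline whenever there is one.

\begin{lemma}[\cite{CS}; see also~\cite{Der}]\label{lem-edf}
EDF on one processor meets all deadlines of a job set if and only if
\begin{equation}\label{eq-edf}
\sum_{j\colon x\le a_j,\ d_j\le y}c_j\le y-x\qquad\text{for all }x<y.
\end{equation}
\end{lemma}

We assume throughout that $\MC{J}$ satisfies Condition~\eqref{eq-edf}, and so
every subset of $\MC{J}$ does. In particular, our theorems apply to the set
$\MC{J}(t)$ of jobs that arrive by time $t$. An online algorithm acts in the
same way on $\MC{J}$ and on $\MC{J}(t)$ up to time $t$. Therefore the theorems
also bound the energy spent up to any time $t$ against the optimum for
$\MC{J}(t)$, as required in~\cite{CKLRW}.

\section{Online Scheduling}

Each algorithm below works in \emph{phases}. Phase $i$ is a time interval
$(r_{i-1},r_i]$, where $r_0=-1$. Both processors, $M_1$ and $M_2$, are off until
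a wake-up time $\ell_i$. The phase ends when both are off again, and by then
every job that has arrived is finished. The \emph{jobs of the phase} are those
that arrive in it, and $C_i$ is their workload. Those that arrive strictly
before $\ell_i$ form the \emph{backlog}. We write $H_i$ for the overhead of the
algorithm in the phase, and abbreviate $\ell_i,r_i$ to $\ell,r$.

Before the wake-up, the jobs that have arrived in the phase are \emph{waiting}.
The deadline $d$ of a waiting job is \emph{critical} at time $t$ if the waiting
jobs due by $d$, including those arriving at $t$, have workload at least $d-t$.
A waiting job $j$ makes its own deadline critical by time $d_j-c_j$ at the
latest.

\paragraph{Our Main Idea.}
Suppose that a critical deadline $D$ wakes us up. The optimum must be on at some
moment of the phase before $D$. If the phase lasts until $D+2$, then the optimum
either turns off or stays on for two units of time. This pays for a fixed cost
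per phase that is large enough to turn on both processors every time. The rest
of our overhead is bounded by the workload.

\subsection{Our Algorithm}

In each phase, algorithm $\MC{P}$ proceeds as follows.
\begin{enumerate}[(A)]
\item Wait until the first time $\ell$ at which some deadline $D$ is critical.
Turn on $M_1$ and $M_2$.
\item Give the backlog to $M_1$ and all other jobs of the phase to $M_2$. Each
processor uses EDF.
\item Turn off $M_1$ when the backlog is finished. Turn off $M_2$ at the first
time $r\ge D+2$ at which all jobs that have arrived are finished.
\end{enumerate}

\subsection{The Analysis}\label{sec-analysis}

\begin{lemma}\label{lem-P}
The schedule of $\MC{P}$ is feasible, and $H_i\le4+C_i$ for each phase $i$.
\end{lemma}

\begin{proof}
No deadline is critical at a time $t<\ell$ in the phase. Letting $t$ tend to
$\ell$, we get
\begin{equation}\label{eq-backlog}
\text{for each backlog deadline $d$, the backlog due by $d$ has workload at most
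$d-\ell$.}
\end{equation}
So $M_1$ meets its deadlines. Processor $M_2$ runs EDF without delay on a subset
of $\MC{J}$, and meets its deadlines by Lemma~\ref{lem-edf}.

There are two turn-ons, and only $M_2$ is ever in standby. Hence
\[
H_i\le 2+(r-\ell)=4+(D-\ell)+(r-D-2).
\]
Since $D$ is critical at $\ell$ and all deadlines are met, at least $D-\ell$
units of work are done in $[\ell,D]$. By rule~(C), some processor is busy at
every moment of $[D+2,r)$. These two intervals are disjoint, so
$(D-\ell)+(r-D-2)\le C_i$.
\end{proof}

Let $N_i$ be the number of turn-offs of $\MC{O}$ in phase $i$, and let $T_i$ be
the total time for which its processors are on in this phase. The phases are
disjoint, so $\sum_iN_i\le N$ and $\sum_iT_i\le T$.

\begin{lemma}\label{lem-opt}
Suppose that the jobs of phase $i$ due by $D$ have workload $V>0$, and that
$r_i\ge D+L$ with $L\ge0$. Then $T_i\ge V$. If $N_i=0$, then $T_i\ge V+L$.
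\end{lemma}

\begin{proof}
The schedule $\MC{O}$ executes these jobs within $(r_{i-1},D]$. If $N_i=0$, then
a processor that executes one of them also stays on throughout $[D,D+L]$.
\end{proof}

\begin{theorem}\label{thm-main}
On job sets satisfying Condition~\eqref{eq-edf}, the two-processor algorithm
$\MC{P}$ is $4$-competitive, even if the offline schedule may use any number of
processors.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-opt} with $L=2$, each phase has $N_i\ge1$ or $T_i\ge2$, and so
$4\le4N_i+2T_i$. Summing Lemma~\ref{lem-P} over the phases gives
\[
H\le4N+2T+C\le4N+3T,
\]
and the theorem follows from~\eqref{eq-goal}.
\end{proof}

\subsection{The Algorithm with Energy-Efficient Anchors}\label{sec-anchor}

We now turn to algorithm $\MC{S}$ of Chen et al.~\cite{CKLRW}, with their
parameter $\lambda=1$. A waiting job $j$ has \emph{reached its anchor} at time
$t$ if $d_j\le t+1$. A processor is \emph{overloaded} at time $t$ if, for some
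$d>t$, its jobs due by $d$ still need more than $d-t$ units of time. A phase of
$\MC{S}$ runs as follows.\footnote{In the arXiv text of~\cite{CKLRW}, the anchor
test is printed as $h_j\ge t$, where $h_j\le t$ is meant. The overload test is
printed with a weak inequality, but the proof of Lemma~7 there uses the strict
one. We use the strict one once an anchor has turned on $M_1$, since otherwise a
single short job without slack would contradict that lemma. The original rules
also test $M_2$ for overload after $M_1$ is turned off. By Lemma~\ref{lem-edf},
that test never succeeds.}
\begin{enumerate}[(A)]
\item Turn on $M_1$ at the first time $\ell$ at which an anchor is reached or a
deadline is critical. If no anchor is reached, let $t^*=\ell$. Otherwise, let
$t^*\ge\ell$ be the first time in the phase, if any, at which the arriving jobs
would overload $M_1$. Turn on $M_2$ at time $t^*$.
\item Give the jobs arriving at or after $t^*$ to $M_2$ and all other jobs of
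the phase to $M_1$. Each processor uses EDF.
\item From $t^*$ on, turn off $M_1$ as soon as its jobs are finished. Turn off
all processors at the first time $r\ge\ell+1$ at which all jobs that have
arrived are finished.
\end{enumerate}

The next lemma collects what we need from Lemmas~6, 7, and~10 of~\cite{CKLRW}.
We prove it from scratch.

\begin{lemma}\label{lem-S}
The schedule of $\MC{S}$ is feasible, and $H_i\le2+C_i$ for each phase $i$.
\end{lemma}

\begin{proof}
Statement~\eqref{eq-backlog} holds as before, so the backlog does not overload
$M_1$ at time $\ell$. Running EDF creates no overload, and $M_1$ receives no
jobs that would create one. So $M_1$ meets its deadlines, and $M_2$ does by
Lemma~\ref{lem-edf}.

If $M_2$ stays off, then there is one turn-on and no standby after $\ell+1$, so
$H_i\le2$. Suppose that $M_2$ is turned on. We claim that $C_i>1$. If no anchor
is reached at $\ell$, then the critical deadline exceeds $\ell+1$ and the claim
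follows. Otherwise, raise the arrival times of the backlog to $\ell$. No anchor
was reached before $\ell$, so each backlog job $j$ still has $d_j-a_j\ge1$. If
$C_i\le1$, the jobs of the phase therefore still satisfy
Condition~\eqref{eq-edf}, and by Lemma~\ref{lem-edf} they never overload $M_1$.
This proves the claim.

Moreover, $M_1$ is not idle before $t^*$. Otherwise, from that moment on it would
run EDF without delay on a subset of $\MC{J}$, and no overload would occur. So
$M_1$ is never in standby and is off by time $\ell+C_i$. Since $C_i>1$, rule~(C)
allows no standby of $M_2$ after this time. Hence $H_i\le2+C_i$.
\end{proof}

A single count now replaces Lemmas~8, 9, and~11 of~\cite{CKLRW}. A similar
count, for blocks of fixed length, appears in~\cite[Lemma~3]{Bid}.

\begin{theorem}[Theorem~12 of~\cite{CKLRW}]\label{thm-S}
On job sets satisfying Condition~\eqref{eq-edf}, algorithm $\MC{S}$ is
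$4$-competitive against an optimal offline uni-processor schedule $\MC{O}$.
\end{theorem}

\begin{proof}
In each phase, either some job is due by $\ell+1\le r$, or the jobs due by some
deadline $d$ have workload at least $d-\ell>d-r$. In both cases, one processor
cannot postpone all jobs of the phase until $r$. Thus $\MC{O}$ is on at some
time inside the phase. It is therefore turned on or off inside the phase, or it
is on throughout the phase, whose length is at least $1$. So there are at most
$2N+T$ phases. Lemma~\ref{lem-S} gives $H\le2(2N+T)+C\le4N+3T$, and we
apply~\eqref{eq-goal}.
\end{proof}

\subsection{Improving the Factor to Three}\label{sec-three}

To reach the factor of Liang et al.~\cite{LIL}, we wake up slightly earlier and
turn on $M_2$ only on demand. Each deadline that forces a turn-on may move the
timer forward. Let $\MC{P}^\dagger$ denote the following algorithm, in which
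arrivals are handled one at a time and before any turn-off at the same moment.
\begin{enumerate}[(A)]
\item Wait until the first time $\ell$ at which the deadline $D$ of some waiting
job is critical or is at most $\ell+\frac12$. Turn on $M_1$ and give it the
backlog.
\item Each further job $j$ goes to $M_2$ if $M_2$ is on. Otherwise, consider $j$
together with all jobs given to $M_1$ in this phase, finished or not. If, for
some $d\ge d_j$, those due by $d$ have workload more than $d-\ell$, then call
one such $d$ a \emph{witness}, replace $D$ by $\max\{D,d\}$, turn on $M_2$, and
give it $j$. If there is no such $d$, give $j$ to $M_1$. Each processor uses
EDF.
\item Turn off a processor when it has no unfinished job and the time is at
least $D+\frac32$. Also turn off $M_1$ when it has no unfinished job and $M_2$
is on.
\end{enumerate}
Within one phase, $M_1$ is turned on once, whereas $M_2$ may be turned on
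several times. The counterpart of Lemma~\ref{lem-P} is proved in the appendix.

\begin{lemma}\label{lem-three}
The schedule of $\MC{P}^\dagger$ is feasible, and $H_i\le3+2V_i$, where $V_i>0$
is the workload of the jobs of phase $i$ that are due by the final value of $D$.
\end{lemma}

\begin{theorem}\label{thm-three}
On job sets satisfying Condition~\eqref{eq-edf}, the two-processor algorithm
$\MC{P}^\dagger$ is $3$-competitive, even if the offline schedule may use any
number of processors.
\end{theorem}

\begin{proof}
By rule~(C), the last processor of a phase is turned off no earlier than
$D+\frac32$. Lemma~\ref{lem-opt} with $L=\frac32$ gives $3+2V_i\le3N_i+2T_i$,
both for $N_i\ge1$ and for $N_i=0$. By Lemma~\ref{lem-three} we get
$H\le3N+2T$, and we apply~\eqref{eq-goal}.
\end{proof}

\section{Conclusion}

For jobs that fit on one processor, starting the timer at a deadline reduces the
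factors $4$ and $3$ to one inequality per phase. The gap between $3$ and the
lower bound $2.1$ of~\cite{LIL} remains. All three algorithms above finish every
known job before they sleep, even if its deadline is far away. It would be
interesting to know whether carrying such jobs over to a later phase gives a
factor below $3$.

\appendix

\section{Improving the Factor to Three}

\noindent\textbf{Lemma~\ref{lem-three}.}
\emph{The schedule of $\MC{P}^\dagger$ is feasible, and $H_i\le3+2V_i$, where
$V_i>0$ is the workload of the jobs of phase $i$ that are due by the final value
of $D$.}

\begin{proof}[Proof of Lemma~\ref{lem-three}]
By~\eqref{eq-backlog} and rule~(B), for every $d\ge\ell$ the jobs given to $M_1$
in the phase and due by $d$ have workload at most $d-\ell$. Raise the arrival
times of the backlog to $\ell$. The jobs of $M_1$ then satisfy
Condition~\eqref{eq-edf}: for $x\le\ell$ by the bound just stated, and for
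$x>\ell$ because only unmodified jobs are counted. The jobs of $M_2$ form a
subset of $\MC{J}$ and are run without delay. By Lemma~\ref{lem-edf}, all
deadlines are met.

Let $D$ have its final value. Since $D$ starts as the deadline of a job of the
phase and never decreases, $V_i>0$ and $D\ge\ell$. Let $m$ be the number of
witnesses, so that the phase has $1+m$ turn-ons. By rule~(C), the two processors
are never in standby together, and neither is in standby after $D+\frac32$.
Hence
\begin{equation}\label{eq-three}
H_i\le(1+m)+(D-\ell)+\tfrac32.
\end{equation}

By Condition~\eqref{eq-edf} for $[\ell,d]$, the jobs counted for a witness $d$
include a backlog job. By rule~(A), the deadline of this job is at least
$\ell+\frac12$, and so $d\ge\ell+\frac12$. Processor $M_2$ then stays on until
at least $d+\frac32$, so the next witness exceeds $d+\frac32$. Since no witness
exceeds $D$, for $m\ge1$ we get $D-\ell\ge\frac12+\frac32(m-1)$. Thus
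$m\le D-\ell+\frac12$, which also holds for $m=0$.

If $m=0$ and $D\le\ell+\frac12$, then~\eqref{eq-three} gives $H_i\le3$.
Otherwise, $D$ is a witness, or it has kept its initial value, exceeds
$\ell+\frac12$, and hence was critical at time $\ell$. Either way
$D-\ell\le V_i$, and~\eqref{eq-three} gives $H_i\le3+2(D-\ell)\le3+2V_i$.
\end{proof}

\end{document}
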